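# Finite-Time Bounds for Planning by Regression under Optimal-Value Realizability and Near-Optimal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in discounted Markovian decision problems (MDPs) with a general state space, finitely many actions and a generative model. The classical bounds for fitted value iteration need a function space that is nearly closed under the Bellman operator and a sampling distribution that covers every policy. We give a regression-based algorithm that needs neither.

We assume that a bounded function space of small Rademacher complexity contains one uniform approximation of the optimal state-value function. We also assume that the sampling distribution covers the policies whose actions all lose less than $\Delta$ in optimal value. When the action gap is at least $\Delta$, this means covering the optimal policy alone. Up to a term linear in the approximation error, the algorithm finds an $\epsilon$-optimal policy with polynomially many simulator calls and exact least-squares fits. For norm-bounded linear and kernel spaces it runs in polynomial time, although the exponents are large. A lower bound shows that some power of $1/\Delta$ must be paid unless the cost is exponential in the horizon.

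**Keywords:** discounted Markovian decision problems, generative model, regression, realizability, concentrability, approximate linear programming, stopping times

## 1. Introduction

Fitted value iteration (FVI) tries to turn a control problem into a sequence of regression problems. Munos and Szepesvári (2007) proved finite-time bounds for it and compared them with those of supervised learning. Their bounds involve two quantities that have no counterpart in ordinary regression.

The first is the *inherent Bellman error*. The function space $\mathcal F$ must approximate the Bellman image of each of its own members, although the only function of interest is the optimal value function $V^*$. Enlarging $\mathcal F$ can make this error worse, and FVI can diverge even when $V^*\in\mathcal F$ (Baird, 1995; Tsitsiklis and Van Roy, 1996).

The second is the *concentrability coefficient*. The sampling distribution $\mu$ must cover the states visited by every policy, however poor. In many deterministic systems no such distribution exists.

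Munos and Szepesvári asked whether these conditions are necessary. They also raised the possibility of matching $\mu$ to near-optimal behaviour and of adapting it to the current policy. Behind these questions lies a more basic one. Suppose that we can represent the answer, $V^*$, and sample the states that good policies visit. Is the ability to do regression then enough to solve the control problem?

We show that it is, given a generative model and a finite action set. Write $H=1/(1-\gamma)$ and scale values to $[0,1]$. Suppose that some $f\in\mathcal F$ is uniformly within $\zeta$ of $V^*$. Suppose also that $\mu$ covers, up to a factor $C$, the policies whose actions all lose less than $\Delta$. With high probability our algorithm returns a policy whose loss from the initial distribution is at most
$$\frac{12H^2}{\Delta}\,\zeta+\epsilon .$$
Its cost is polynomial in $H$, $C$, $1/\Delta$, $1/\epsilon$, the number of actions and the capacity of $\mathcal F$. It searches $\mathcal F$ only through exact least-squares fits to labelled states, and $\mathcal F$ need not be convex. No class of policies, models or density ratios is used. To our knowledge, no polynomial-time method was known under these assumptions, even for linear $\mathcal F$.

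The algorithm is not FVI. Like approximate linear programming, it looks for small functions that dominate their own Bellman images on a sample from $\mu$. Such functions are upper bounds on $V^*$ along near-optimal trajectories. The difficulty is that their greedy policies may leave the covered region, and we cannot observe when this happens. Our main idea is to fit on rollouts that are *stopped* by two observable tests. With these tests, the trajectories that have left the covered region cannot, on average, conceal the errors made inside it.

Section 2 fixes the notation and Section 3 describes the algorithm. A single fit is analysed in Section 4, and the main result is given in Section 5. Section 6 treats running time and Section 7 gives the lower bound. Related work is discussed in Section 8. The proofs are in the appendices.

## 2. Markovian Decision Problems

An MDP has a measurable state space $\mathcal X$, an action set $\mathcal A$, a transition kernel $P$, random rewards with mean $r(x,a)$, and a discount factor $\gamma\in(0,1)$. A call to the generative model at $(x,a)$ returns an independent copy of the reward and next state. We can also draw states from an initial distribution $\rho$ and from a sampling distribution $\mu$.

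**Assumption A0 [Regularity]** The number of actions $A=|\mathcal A|$ is finite. Rewards lie in $[0,1-\gamma]$ and the functions in $\mathcal F$ take values in $[0,1]$. For some $D\ge1$, all $n$ and all $x_1,\dots,x_n\in\mathcal X$,
$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(x_i)\le\sqrt{D/n},$$
where the $\varepsilon_i$ are independent uniform signs.

Bounded rewards and functions can be brought to these ranges by an affine change of units. One can take $D$ of the order of $\log|\mathcal F|$, or of the pseudo-dimension of $\mathcal F$. As usual, suprema over $\mathcal F$ are assumed measurable.

We write $\nu V=\int V\,d\nu$ and $z_+=\max(z,0)$. For bounded $V$, let
$$Q_V(x,a)=r(x,a)+\gamma\int V(y)P(dy|x,a),\qquad (TV)(x)=\max_aQ_V(x,a).$$
The optimal value function is the fixed point of $T$. Fix a deterministic policy $\pi^*$ that is greedy for it. The *gap* of an action is
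$$G(x,a)=V^*(x)-Q_{V^*}(x,a)\ge0 .$$

Policies may use memory and randomization. The *loss* of a policy $\pi$ is $\rho V^*-\rho V^\pi$. Its discounted occupancy is
$$d^\pi(B)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(X_t\in B),\qquad X_0\sim\rho .$$

A *regression call* takes states $z_1,\dots,z_m$ and real labels $y_1,\dots,y_m$, and returns a minimizer of $\sum_i(f(z_i)-y_i)^2$ over $\mathcal F$. We assume that minimizers exist. Our labels will be polynomially bounded, but they need not be close to any member of $\mathcal F$.

## 3. Envelope Iteration with Stopped Rollouts

The inputs are $D$, $C\ge1$, $\Delta\in(0,1]$, $\zeta\in[0,1/4]$ and $\epsilon,\delta\in(0,1)$. The tolerances and iteration counts are
$$\theta=\frac{\Delta}{3H},\qquad \xi=\frac{\epsilon\Delta}{80H^2},\qquad \kappa=2\zeta+\xi,\qquad \ell=1+\ln\frac1\xi,$$
$$K=\Big\lceil\frac{(A+1)C}{\xi^2}\Big\rceil,\qquad J=\Big\lceil\frac1\xi\Big\rceil,\qquad \eta=\frac{\xi}{2\ell CKJ}.$$
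The sample sizes are
$$N=\Big\lceil\frac{256A^2D+8\ln(4/\delta)}{\eta^2}\Big\rceil,\quad M=\Big\lceil\frac2{\xi^2}\ln\frac{8NA}{\delta\xi}\Big\rceil,\quad n=\Big\lceil\frac{256D+32\ln(8KJ/\delta)}{\xi^2}\Big\rceil .$$

**Lookaheads.** A lookahead at $x$ consists of $M$ fresh transitions $(R_m^a,Y_m^a)$ for each action $a$. It defines, for all $V$ at once,
$$\hat Q_V(x,a)=\frac1M\sum_{m=1}^M\big[R^a_m+\gamma V(Y^a_m)\big].$$
The policy $\pi_h$ draws a lookahead at the current state and takes the first action that maximizes $\hat Q_h$.

**Violations.** We draw $x_1,\dots,x_N$ from $\mu$, each with a lookahead. This base sample is drawn once and used in every fit. Define
$$\operatorname{viol}(V)=\mu\big[(TV-V-\kappa)_+\big],\qquad \widehat{\operatorname{viol}}(V)=\frac1N\sum_{i=1}^N\Big(\max_a\hat Q_V(x_i,a)-V(x_i)-\kappa\Big)_+ .$$

**Stopped rollouts.** Let $0\le g\le h\le1$. Start from $X_0\sim\rho$. At time $t$, draw a lookahead at $X_t$, let $a_t$ be the action of $\pi_h$, and use that lookahead to test
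$$h(X_t)-\hat Q_h(X_t,a_t)>\theta, \tag{1}$$
$$\hat Q_h(X_t,a_t)-\hat Q_g(X_t,a_t)>\xi. \tag{2}$$
If either inequality holds, stop and output $X_t$ with weight $1$. Otherwise, with probability $1-\gamma$, stop and output $X_t$ with weight $\Delta/3$. If the rollout has not stopped, draw a fresh $X_{t+1}\sim P(\cdot|X_t,a_t)$ and continue.

Test (1) says that $h$ promises more than its own backup delivers. Test (2) says that the newer estimate $g$ has already lowered the value of the chosen action.

On an infinite trajectory of $\pi_h$, let $\sigma$ be the first time at which (1) or (2) holds, with the convention $\gamma^\infty=0$. The expected weighted value of $V$ at the output is
$$\nu_{h,g}V=\mathbb E\Big[\gamma^\sigma V(X_\sigma)+\theta\sum_{t<\sigma}\gamma^tV(X_t)\Big]. \tag{3}$$
Since $\theta\le1-\gamma$, for any times $s\le s'\le\infty$ we have
$$\gamma^{s'}+\theta\sum_{s\le t<s'}\gamma^t\le\gamma^s. \tag{4}$$
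In particular, $\nu_{h,g}$ has mass at most one.

**Fits.** The procedure $\mathrm{Fit}(h,g)$ draws $n$ fresh stopped rollouts. Let $\hat\nu V$ be the average weighted value of $V$ at their outputs, and put
$$\Phi(V)=\hat\nu V+\frac3\eta\,\widehat{\operatorname{viol}}(V).$$
The procedure returns a function $V$ in the convex hull $\operatorname{conv}\mathcal F$ such that
$$\Phi(V)\le\inf_{f\in\mathcal F}\Phi(f)+\xi/2. \tag{5}$$

**The algorithm.** Set $h_0\equiv1$. For $k=0,\dots,K-1$:

1. Set $g_0=h_k$.
2. For $j=0,\dots,J-1$, set $g_{j+1}=\min\{g_j,\mathrm{Fit}(h_k,g_j)\}$, pointwise.
3. Set $h_{k+1}=g_J$.

Finally, evaluate each of $\pi_{h_0},\dots,\pi_{h_{K-1}}$ on $n$ fresh episodes from $\rho$ and return the one with the best average score. An episode ends at step $t$ with probability $(1-\gamma)\gamma^t$. Its score is $H$ times the reward of that step, which is an unbiased estimate of $\rho V^\pi$ with values in $[0,1]$.

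The policy stays fixed during step 2. Only the stopping time changes, and it can only become earlier.

## 4. The Error of a Single Fit

The objective $\Phi$ couples each basepoint with its successors, so it is not a regression loss. It is, however, a maximum of affine functionals, and regression can minimize each of these.

**Lemma 1** *Under Assumption A0, a function satisfying (5) can be found with $\lceil648\ln(A+1)/(\eta\xi)^2\rceil$ regression calls.*

The only approximation property that we need is the following.

**Assumption B1 [Approximation of the optimal value]** There is $f^\circ\in\mathcal F$ with $f^\circ\le V^*+\zeta$ everywhere and $f^\circ\ge V^*-\zeta$ $\mu$-almost everywhere.

This holds if $\|f^\circ-V^*\|_\infty\le\zeta$. It is weaker than that, because $f^\circ$ may underestimate $V^*$ by any amount in regions that $\mu$ does not sample. It is also preserved when $\mathcal F$ is enlarged.

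**Lemma 2** *Under Assumptions A0 and B1, with probability at least $1-3\delta/4$, every function $V=\mathrm{Fit}(h,g)$ computed by the algorithm satisfies*
$$\operatorname{viol}(V)\le\eta,\qquad \nu_{h,g}V\le\nu_{h,g}V^*+\zeta+\xi. \tag{6}$$

Both lemmas are proved in Appendix A.

## 5. Main Results

Let $\Pi_\Delta$ be the set of policies that only take actions with $G(x,a)<\Delta$.

**Assumption B2 [Near-optimal coverage]** For every $\pi\in\Pi_\Delta$ and every measurable set $B$,
$$d^\pi(B)\le C\mu(B)+\beta,\qquad\text{where }0\le\beta\le\xi/(2\ell).$$

The main case is $\beta=0$. The additive term allows unbounded densities. For example, if the densities of these occupancies have second moment at most $C_2$ under $\mu$, one can take $C=C_2/\beta$. Two other cases show the range of the assumption.

*All-policy concentrability.* Let $c(m)$ bound the density of $X_m$ with respect to $\mu$ under all policies. Munos and Szepesvári assume that
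$$C_{\rho,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)<\infty .$$
This gives $d^\pi\le\rho+HC_{\rho,\mu}\,\mu$ for every $\pi$. Hence B2 holds for the sampling distribution $(\mu+\rho)/2$, with $\Delta=1$ and $C=2HC_{\rho,\mu}$. No gap is needed.

*Single-policy coverage with a gap.* Suppose that at $d^{\pi^*}$-almost every state, all actions other than $\pi^*(x)$ have gap at least $\Delta$. Then B2 follows from $d^{\pi^*}\le C\mu$. States sampled from optimal trajectories, without their actions, give $C=1$.

The two conditions can be very far apart. Consider a deterministic system with a fixed initial state, in which distinct action sequences lead to distinct states. Then $c(m)\ge A^m$ for every $\mu$, so $C_{\rho,\mu}=\infty$ as soon as $\gamma\ge1/A$.

**Theorem 3** *Let Assumptions A0, B1 and B2 hold. With probability at least $1-\delta$, the algorithm of Section 3 returns a policy $\hat\pi$ with*
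$$\rho V^*-\rho V^{\hat\pi}\le\frac{12\,\zeta}{(1-\gamma)^2\Delta}+\epsilon .$$
*With $1/\xi=80H^2/(\epsilon\Delta)$, it uses $\tilde O(A^5C^4D\,\xi^{-10})$ samples in expectation and $\tilde O(A^3C^5\xi^{-13})$ regression calls. Its other work consists of polynomially many elementary operations and evaluations of fitted functions. The policy $\hat\pi$ uses $AM$ simulator calls per step.*

Here $\tilde O$ hides powers of logarithms of the parameters, including $1/\delta$. The simulator is called only at states drawn from $\rho$ or $\mu$ and at states that it has itself returned.

The proof is in Appendix B, and it runs as follows. A minimum of functions with small violation has small violation. By B2, the envelope $h$ is therefore nearly above $V^*$ on average, up to the first action with gap at least $\Delta$. Up to that time, every failure of $h$ to match its backup appears as an excess $h-V^*$.

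After that action, $h-V^*$ can be very negative, and such trajectories could cancel the excess on the others. Test (1) prevents this. The costly action raises the conditional mean of the discounted excess by $\Delta$. All the shortfalls of $h$ that pass the test lower it by at most about $\theta H=\Delta/3$. Thus, if $\pi_h$ is poor, either $\nu_{h,g}(h-V^*)$ is large or test (2) often fires in the covered region.

If $\nu_{h,g}(h-V^*)$ is large, the next fit lowers $g$ at the output states. This either lowers $\rho g$ or makes the rollouts stop earlier, and neither can happen many times. If test (2) often fires in the covered region, then the backups of the envelope have dropped under the fixed distribution $\mu$. This too can happen only a bounded number of times. The algorithm never has to recognize which states are covered.

## 6. Polynomial-Time Instances

Regression is used only to minimize linear functionals over $\mathcal F$. For norm balls this has a closed form.

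**Corollary 4** *Let $\mathcal F=\{\frac12+\langle w,\phi(\cdot)\rangle:\|w\|\le\frac12\}$ in one of the following settings.*

1. *The norm is that of a Hilbert space, $\|\phi(x)\|\le1$, and $\langle\phi(x),\phi(y)\rangle$ can be evaluated.*
2. *The norm is the $\ell^1$ norm on $\mathbb R^d$, $\|\phi(x)\|_\infty\le1$, and $\phi$ can be evaluated.*

*Suppose that the actions and rewards are as in A0, and that B1 and B2 hold. Then the guarantee of Theorem 3 is attained without a regression oracle. The expected number of operations on real numbers, evaluations and samples is polynomial in $A,C,H,1/\Delta,1/\epsilon$ and $\log(1/\delta)$, and also in $d$ in the second setting. The number of samples is independent of the dimension in the first setting and polylogarithmic in $d$ in the second.*

**Proof** The standard Rademacher bounds for these balls allow $D=1$ and $D=1+\ln(2d)$, respectively. To minimize $\sum_ic_if(z_i)$, put $v=\sum_ic_i\phi(z_i)$. In the first setting take $w=-v/(2\|v\|)$, or $w=0$ if $v=0$. This function can be evaluated from inner products. In the second setting put weight $1/2$, with the opposite sign, on a coordinate of $v$ of largest magnitude. Use these minimizers in the proof of Lemma 1. ∎

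The function space and the parameters need not be known exactly. One can run the algorithm on a list of guesses and compare the resulting policies by simulation. Up to the evaluation error, the selected policy meets the bound of the best valid guess.

## 7. Covering the Optimal Policy Is Not Enough

One might hope to let $\Delta$ tend to zero at no cost. This is impossible even with exact realizability, perfect coverage of all optimal policies and unlimited computation.

**Theorem 5** *Let $H\ge40$ be a multiple of $4$ and let $0<\Delta\le1/(2H)$. There are a function space with $|\mathcal F|=2^{H/4}$ and a family of two-action MDPs, each with deterministic transitions and its own sampling distribution $\mu$, with the following properties.*

1. *In every member, $V^*\in\mathcal F$ and $d^\pi=\mu$ for all $\pi\in\Pi_\Delta$.*
2. *Suppose that a planner accesses $\mu$ by sampling. Suppose that it makes at most $n_0$ such draws and simulator calls in total, counting both training and the first $H$ steps of execution. If*
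$$n_0+H\le\tfrac1{50}\min\{2^{H/4},(H\Delta)^{-2}\},$$
*then its expected loss exceeds $0.3$ in some member.*

The proof is in Appendix C.

## 8. Discussion of Related Work

The closest algorithms come from approximate linear programming (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2003). Sampling constraints according to an optimal policy is due to de Farias and Van Roy (2004). Our penalty is a version of the smoothed linear program of Desai et al. (2012). These works bound a weighted error of the fitted function. Turning that into a bound on the policy requires weights that match the occupancy of the greedy policy, which is not known in advance.

Repeating such programs with states from the current policy appears in Farias and Van Roy (2006). Pointwise envelopes of value bounds appear in Wang et al. (2015). Lemma 1 uses the game-solving method of Freund and Schapire (1999). The new elements here are the stopped weights (3) and the argument that converts them into a policy guarantee under partial coverage.

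The closest guarantees are those of Mhammedi et al. (2024), who also use a simulator. Their first algorithm needs a realizable optimal action-value function and a distribution covering all policies, and it is not computationally efficient. Their second is oracle-efficient, but needs a distribution dominating every one-step transition. It also needs either a gap or realizable values for all policies. Their algorithms need no samples from the covering distribution, so neither their results nor ours contain the other.

With repeated transitions one can also minimize the Bellman residual directly (Baird, 1995). That objective is nonconvex even for linear $\mathcal F$. For linear $V^*$ and a fixed number of actions, Weisz et al. (2021) obtain polynomially many queries without any coverage. Kane et al. (2022) show that polynomial time is then impossible unless $\mathrm{NP}=\mathrm{RP}$. Corollary 4 shows that samples satisfying B2 remove this obstacle.

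Coverage of one good policy is the setting of conservative policy iteration (Kakade and Langford, 2002). There, the policy class must contain an approximate greedy improvement of every policy encountered. Offline methods can work with single-policy coverage when a second class represents a density ratio (Zhan et al., 2022; Chen and Jiang, 2022).

Without a simulator, Xie and Jiang (2021) learn from realizability alone when transition densities are bounded, by a tournament that enumerates the function class. Under ordinary concentrability, realizability is insufficient for offline learning (Foster et al., 2022). Under single-policy coverage, it is insufficient even together with Bellman completeness (Liu et al., 2026). For evaluating a fixed policy, van der Laan and Kallus (2025) avoid completeness by weighting the regression with occupancy ratios.

## 9. Conclusions

With a generative model and finitely many actions, planning reduces to polynomially many least-squares fits under two conditions. The function space, of bounded capacity, must approximate $V^*$ in the sense of B1. The sampling distribution must cover the policies whose actions are nearly optimal. Neither a small inherent Bellman error nor coverage of the other policies is needed.

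The result has limits. It does not characterize the stability of FVI itself. Its exponents are much larger than those of FVI under completeness, and we do not claim that they are optimal. The approximation error is measured uniformly, whereas the classical bounds use weighted $L^p$ norms. Finally, the regression procedure must handle arbitrary labels, which is computationally hard for many nonlinear spaces. Improving the exponents and weakening the norm are the natural next problems.

## Appendix A. Proofs of Lemmas 1 and 2

We use the following standard facts.

* Exponential weights over $q$ choices, run for $m$ rounds with payoffs in an interval of length $b$, has average regret at most $b\sqrt{\ln q/(2m)}$ on every payoff sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
* Consider a $[0,1]$-valued class with Rademacher complexity $\mathfrak R_m$ and $m$ independent samples. Each one-sided uniform deviation of empirical means from true means is at most $2\mathfrak R_m+\sqrt{\ln(1/\delta')/(2m)}$ with probability at least $1-\delta'$ (Mohri et al., 2018, Theorem 3.3).
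* Rademacher complexity is unchanged by taking convex hulls. It does not increase under coordinatewise $1$-Lipschitz maps, and it is subadditive under sums and pointwise maxima (Mohri et al., 2018, in particular Lemmas 5.7 and 9.1).

### A.1 Proof of Lemma 1

Put $\lambda=3/\eta$. For $a\in\mathcal A$ let $c_{i,a}(V)=\hat Q_V(x_i,a)-V(x_i)-\kappa$, and add an extra choice $\bot$ with $c_{i,\bot}=0$. These payoffs lie in $[-2,1]$. For distributions $p=(p_1,\dots,p_N)$ on $\mathcal A\cup\{\bot\}$, define
$$\Phi(V,p)=\hat\nu V+\frac\lambda N\sum_{i,a}p_i(a)c_{i,a}(V).$$
Then $\Phi(V)=\max_p\Phi(V,p)$.

For fixed $p$, the functional $\Phi(f,p)$ is a constant plus a sum $\sum_{i=1}^{m'}\alpha_if(z_i)$ over sampled states. Call regression with labels $y_i=-2m'\alpha_i/\xi$. Up to a constant, its objective is
$$\sum_if(z_i)^2+\frac{4m'}\xi\,\Phi(f,p).$$
The first term lies in $[0,m']$. The returned function therefore minimizes $\Phi(\cdot,p)$ over $\mathcal F$ to within $\xi/4$.

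Run exponential weights separately at each basepoint for $m=\lceil72\lambda^2\ln(A+1)/\xi^2\rceil$ rounds. In round $t$, answer the current distributions $p^t$ with the function $f_t$ just described. Let $V$ be the average of the $f_t$. Since $\Phi(\cdot,p)$ is affine, for every $f\in\mathcal F$,
$$\Phi(V)=\max_p\frac1m\sum_t\Phi(f_t,p)\le\frac1m\sum_t\Phi(f_t,p^t)+\frac\xi4\le\frac1m\sum_t\Phi(f,p^t)+\frac\xi2\le\Phi(f)+\frac\xi2 .\qquad∎$$

### A.2 Proof of Lemma 2

We use three events, each of probability at least $1-\delta/4$.

First, B1 gives $Q_{f^\circ}(x,a)\le V^*(x)+\zeta\le f^\circ(x)+2\zeta$ for $\mu$-almost every $x$ and every $a$. By Hoeffding's inequality,
$$\widehat{\operatorname{viol}}(f^\circ)=0$$
except with probability $NAe^{-2M\xi^2}\le\delta/4$.

Second, Jensen's inequality gives $\operatorname{viol}(V)\le\mathbb E\,\widehat{\operatorname{viol}}(V)$ for each fixed $V$. Regard a basepoint and its lookahead as one observation. For each $a$, the class $\{\hat Q_V(\cdot,a)-V-\kappa:V\in\operatorname{conv}\mathcal F\}$ has Rademacher complexity at most $2\sqrt{D/N}$. The summands of $\widehat{\operatorname{viol}}$ therefore form a $[0,1]$-valued class of complexity at most $2A\sqrt{D/N}$. By the choice of $N$, except with probability $\delta/4$,
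$$\operatorname{viol}(V)\le\widehat{\operatorname{viol}}(V)+\eta/2\qquad\text{for all }V\in\operatorname{conv}\mathcal F .$$

Third, given the past, the rollouts of a fit are independent and identically distributed, with weights in $[0,1]$. By the choice of $n$ and a union bound over the $KJ$ fits, except with probability $\delta/4$ every fit has
$$\sup_{V\in\operatorname{conv}\mathcal F}|\hat\nu V-\nu_{h,g}V|\le\xi/4 .$$

On these events, (5) yields
$$\hat\nu V+\frac3\eta\widehat{\operatorname{viol}}(V)\le\hat\nu f^\circ+\frac\xi2\le\frac32 .$$
Both terms on the left are nonnegative. Hence $\widehat{\operatorname{viol}}(V)\le\eta/2$, so $\operatorname{viol}(V)\le\eta$. Also $\nu_{h,g}V\le\nu_{h,g}f^\circ+\xi\le\nu_{h,g}V^*+\zeta+\xi$. ∎

## Appendix B. Proof of Theorem 3

Fix a run of the algorithm in which (6) holds for every fit. All computed functions are now deterministic and take values in $[0,1]$. Expectations below refer to a new, independent trajectory.

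By monotonicity of $T$,
$$\operatorname{viol}(\min\{V,V'\})\le\operatorname{viol}(V)+\operatorname{viol}(V').$$
Indeed, at each state the integrand on the left is at most that of the function attaining the minimum. Since $T1\le1$, it follows that
$$\operatorname{viol}(h_k)\le KJ\eta=\frac{\xi}{2\ell C}\qquad\text{for all }k. \tag{7}$$

Fix $h=h_k$ and a function $0\le g\le h$. Let $(X_t,a_t)_{t\ge0}$ be an infinite trajectory of $\pi_h$ from $\rho$. The information at time $t$ includes the lookahead at $X_t$, and hence $a_t$. Put
$$G_t=G(X_t,a_t),\qquad Z_t=h(X_t)-Q_h(X_t,a_t),\qquad \tau=\inf\{t:G_t\ge\Delta\}.$$
Both $\sigma$ and $\tau$ are stopping times. For any stopping time $s$ and bounded $V$, telescoping and conditioning give
$$\rho V-\mathbb E[\gamma^sV(X_s)]=\mathbb E\sum_{t<s}\gamma^t\big[V(X_t)-Q_V(X_t,a_t)+r(X_t,a_t)\big]. \tag{8}$$

Let $e_t$ be the largest absolute error, over all actions, of the estimates $\hat Q_h$ and $\hat Q_h-\hat Q_g$ at $X_t$. Each estimate is an average of $M$ variables in $[0,1]$. Hoeffding's inequality gives
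$$\mathbb P(e_t>\xi/2)\le4Ae^{-M\xi^2/2}\le\xi/2,\qquad \mathbb E e_t\le\xi. \tag{9}$$

### B.1 Pointwise Bounds and Coverage

Define
$$u=h-V^*,\qquad b=(h-Th)_+,\qquad v=(Th-h-\kappa)_+,\qquad w=\sum_{m\ge0}\gamma^m(P^{\pi^*})^mv,$$
where $P^{\pi^*}$ is the transition operator of $\pi^*$.

**Lemma 6** *Everywhere on $\mathcal X$,*
$$u\ge b-H\kappa-w. \tag{10}$$
*For every stopping time $s\le\tau$ and every measurable $\varphi:\mathcal X\to[0,1]$,*
$$\mathbb E[\gamma^s\varphi(X_s)]\le H(C\mu\varphi+\beta), \tag{11}$$
$$\mathbb E[\gamma^sw(X_s)]\le H\xi/\ell,\qquad \mathbb E\sum_{t<s}\gamma^tw(X_t)\le2H^2\xi. \tag{12}$$

**Proof** We have
$$u=h-Q_h(\cdot,\pi^*(\cdot))+\gamma P^{\pi^*}u\ge h-Th+\gamma P^{\pi^*}u\ge b-\kappa-v+\gamma P^{\pi^*}u .$$
Iterating and using $b\ge0$ proves (10).

Let $\pi'$ follow $\pi_h$ before time $s$ and $\pi^*$ from time $s$ on. Since $s\le\tau$, this policy belongs to $\Pi_\Delta$. Integrating B2 over the level sets of $\varphi$ gives
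$$\mathbb E^{\pi'}\sum_{t\ge s}\gamma^t\varphi(X_t)\le H\,d^{\pi'}\varphi\le H(C\mu\varphi+\beta).$$
Keeping only the term $t=s$ proves (11). For $\varphi=v$, the left side equals $\mathbb E[\gamma^sw(X_s)]$, and $C\mu v+\beta\le\xi/\ell$ by (7). This is the first bound in (12).

Applying that bound to $\min(s,t)$ gives $\mathbb E[\gamma^tw(X_t);t<s]\le H\xi/\ell$. Use this for $t<t_0=\lceil H\ln(1/\xi)\rceil$, noting that $t_0\le H\ell$. Since $w\le H$, the remaining terms sum to at most $H^2\gamma^{t_0}\le H^2\xi$. ∎

### B.2 From Stopped Errors to Policy Loss

**Lemma 7** *Let $\Gamma=\sum_a\mu[Q_h(\cdot,a)-Q_g(\cdot,a)]$. Then*
$$\rho V^*-\rho V^{\pi_h}\le\frac{\nu_{h,g}(h-V^*)+3H\zeta+7H\xi}{\theta}+\frac{2HC\,\Gamma}{\xi}.$$

**Proof** Put $s=\min(\sigma,\tau)$ and
$$B_1=\mathbb E[\gamma^sb(X_s)],\qquad B_2=\mathbb E\sum_{t<s}\gamma^tb(X_t),\qquad q=\mathbb E[\gamma^\tau;\tau<\sigma].$$

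*Step 1: the trajectory up to time $s$.* By (10), (4) and (12), and since $2\theta H\le1$,
$$\mathbb E\Big[\gamma^su(X_s)+\theta\sum_{t<s}\gamma^tu(X_t)\Big]\ge B_1+\theta B_2-H\kappa-2H\xi. \tag{13}$$

*Step 2: the trajectory from $s$ to $\sigma$.* Apply (8) to $h$ and $V^*$ at both stopping times and subtract. This gives
$$\mathbb E[\gamma^\sigma u(X_\sigma)]-\mathbb E[\gamma^su(X_s)]=\mathbb E\sum_{s\le t<\sigma}\gamma^t(G_t-Z_t).$$
The sum is empty unless $\tau<\sigma$. In that case it starts at $\tau$, where $G_\tau\ge\Delta$, and all later gaps are nonnegative. For $t<\sigma$, test (1) has not fired, so $Z_t\le\theta+e_t$. By (9), the right side is at least $(\Delta-\theta H)q-H\xi$.

Since $u\ge-1$, we also have $\theta\,\mathbb E\sum_{s\le t<\sigma}\gamma^tu(X_t)\ge-\theta Hq$. Add these two bounds to (13). As $\Delta-2\theta H=\Delta/3\ge\theta$, we obtain
$$B_1+\theta B_2+\theta q\le\nu_{h,g}u+H\kappa+3H\xi. \tag{14}$$

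*Step 3: the discounted probability of stopping.* If $s<\infty$, then at least one of the following occurs.

* We have $\tau<\sigma$. This contributes $q$ to $\mathbb E\gamma^s$.
* Test (1) fires at time $s$. Then $\theta<b(X_s)+e_s$, so the contribution is at most $(B_1+H\xi)/\theta$.
* Test (2) fires at time $s$. Then either $e_s>\xi/2$, or $X_s$ lies in the set where $\max_a(Q_h-Q_g)(\cdot,a)>\xi/2$. By Markov's inequality this set has $\mu$-measure at most $2\Gamma/\xi$. By (9) and (11), the contribution is at most $H\xi/2+H(2C\Gamma/\xi+\beta)$.

Since $\beta\le\xi/2$, it follows that
$$\mathbb E\gamma^s\le q+\frac{B_1+H\xi}\theta+\frac{2HC\Gamma}\xi+H\xi. \tag{15}$$

*Step 4: the loss.* The action $a_t$ maximizes $\hat Q_h$, so $Z_t\le b(X_t)+2e_t$. Rewards are nonnegative and $h\le1$. Thus (8) gives
$$\rho V^{\pi_h}\ge\mathbb E\sum_{t<s}\gamma^tr(X_t,a_t)\ge\rho h-\mathbb E\gamma^s-B_2-2H\xi .$$
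By (10), and by (12) at time zero, $\rho V^*\le\rho h+H\kappa+H\xi$. Combining these bounds with (15) and (14),
$$\rho V^*-\rho V^{\pi_h}\le H(\kappa+4\xi)+\frac{\nu_{h,g}u+H(\kappa+4\xi)}\theta+\frac{2HC\Gamma}\xi .$$
The claim follows from $\theta\le1/3$ and $\frac43(\kappa+4\xi)\le3\zeta+7\xi$. ∎

### B.3 The Inner Iteration

**Lemma 8** *In each outer iteration $k$ there is an index $j<J$ such that*
$$\nu_{h_k,g_j}(h_k-V^*)\le\zeta+\rho(h_k-h_{k+1})+4H\xi .$$

**Proof** Write $h=h_k$ and $\nu_j=\nu_{h,g_j}$. Define the corresponding stopping times $\sigma_0,\dots,\sigma_J$ on one trajectory of $\pi_h$, using the same lookaheads. Since $g_{j+1}\le g_j$, we have $\sigma_{j+1}\le\sigma_j$.

The numbers $\mathbb E\gamma^{\sigma_j}$ are nondecreasing and lie in $[0,1]$, so one of their increments is at most $1/J\le\xi$. Fix the corresponding $j$. When $\sigma_{j+1}<\sigma_j$, we have $\gamma^{\sigma_{j+1}}-\gamma^{\sigma_j}\ge(1-\gamma)\gamma^{\sigma_{j+1}}$. Hence
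$$\mathbb E[\gamma^{\sigma_{j+1}};\sigma_{j+1}<\sigma_j]\le H\xi .$$

Let $\varphi=h-g_{j+1}$, which takes values in $[0,1]$. In (3), the expressions for $\nu_j\varphi$ and $\nu_{j+1}\varphi$ agree unless $\sigma_{j+1}<\sigma_j$. In that case they agree before time $\sigma_{j+1}$, and by (4) the remaining weight is at most $\gamma^{\sigma_{j+1}}$. Thus
$$\nu_j\varphi\le\nu_{j+1}\varphi+H\xi .$$

Before time $\sigma_{j+1}$, test (2) with $g=g_{j+1}$ has not fired. Using (9) for this function,
$$\nu_{j+1}\varphi\le\mathbb E\sum_{t\le\sigma_{j+1}}\gamma^t\varphi(X_t)=\rho\varphi+\mathbb E\sum_{t<\sigma_{j+1}}\gamma^t(Q_h-Q_{g_{j+1}})(X_t,a_t)\le\rho\varphi+2H\xi .$$

Finally, let $V=\mathrm{Fit}(h,g_j)$. We have $h_{k+1}\le g_{j+1}\le V$. By (6),
$$\nu_j(h-V^*)\le\nu_j(h-V)+\zeta+\xi\le\nu_j\varphi+\zeta+\xi\le\rho(h-h_{k+1})+\zeta+4H\xi .\qquad∎$$

### B.4 Completion of the Proof

The potential
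$$\Psi_k=\rho h_k+\sum_a\mu\,Q_{h_k}(\cdot,a)$$
is nonincreasing and lies in $[0,A+1]$. So for some $k<K$,
$$\Psi_k-\Psi_{k+1}\le(A+1)/K\le\xi^2/C.$$
For this $k$, take $j$ from Lemma 8 and apply Lemma 7 with $g=g_j$. Since $g_j\ge h_{k+1}$, we have $\Gamma\le\xi^2/C$. Also $\rho(h_k-h_{k+1})\le\xi$. Therefore
$$\rho V^*-\rho V^{\pi_{h_k}}\le\frac{4H\zeta+12H\xi}\theta+2H\xi\le\frac{H^2}\Delta(12\zeta+39\xi)\le\frac{12H^2\zeta}\Delta+\frac\epsilon2 .$$

By Hoeffding's inequality, all $K$ final evaluations are accurate to $\epsilon/4$, except with probability $2Ke^{-n\epsilon^2/8}\le\delta/4$. Selection then adds at most $\epsilon/2$ to the loss. Together with Lemma 2, this proves the performance bound.

For the cost, $KJ=O(AC\xi^{-3})$ and $1/\eta=\tilde O(AC^2\xi^{-4})$. The base sample takes $NAM=\tilde O(A^5C^4D\xi^{-10})$ simulator calls. A rollout or evaluation episode visits at most $H$ states in expectation. These take $O(KJnHAM)$ calls in total, which is within the same bound because $H\le1/\xi$. By Lemma 1 there are $\tilde O(KJ/(\eta\xi)^2)=\tilde O(A^3C^5\xi^{-13})$ regression calls. Each envelope is a minimum of the constant $1$ and averages of the returned functions, so it can be evaluated at polynomial cost. ∎

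## Appendix C. Proof of Theorem 5

The construction combines two copies of the familiar hidden-leaf problem (see Kearns et al., 1999).

**The family.** Put $L=H/4$. There are binary trees of depth $L$, indexed by $i=0,1,\dots,2^L$, and tree $i$ has a secret leaf $s_i$. The two actions move to the two children. There are also a corridor $c_0,\dots,c_L$ and two absorbing states, *win* and *lose*. The remaining transitions do not depend on the action:

* In tree $i\ge1$, the leaf $s_i$ leads to $c_0$. Every other leaf leads to the root of tree $0$.
* The corridor is traversed in order, and $c_L$ leads to *win*.
* In tree $0$, the leaf $s_0$ leads to *win*. Every other leaf leads to *lose*.

The initial state is the root of a uniformly chosen tree $i\ge1$. The reward is $1-\gamma$ at *win* and $0$ at *lose*. Elsewhere it is $1-\gamma$ times a Bernoulli variable of mean $1/2$, with one exception. An action that leaves the path to $s_i$ in a tree $i\ge1$ has Bernoulli mean $1/2-H\Delta$.

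From every node of a tree $i\ge1$, one can reach *win* without using an exceptional action. The number of steps needed depends only on the depth of the node. Thus $V^*$ depends on the secrets only through $s_0$, and we let $\mathcal F$ consist of its $2^L$ possibilities.

The exceptional actions have gap exactly $\Delta$. All policies in $\Pi_\Delta$ therefore follow the secret path and the corridor. Let $\mu$ be their common occupancy. This proves the first property.

**The bound.** Choose the secrets independently and uniformly, and put $n'=n_0+H$. Execution is absorbed at time $2L+2\le H$. Let $i^*$ be the index of its initial tree.

First give the exceptional actions mean $1/2$ as well, keeping $\mu$ unchanged. Couple the run with a modified run in which $s_0$ and $s_{i^*}$ behave like ordinary leaves. Abort the modified run if tree $i^*$ appears during training, or if it appears in a draw from $\mu$ during execution.

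Until it is aborted, the modified training agrees with a run that is independent of $i^*$ and involves at most $n'$ of the trees $i\ge1$. Each later draw from $\mu$ lies in tree $i^*$ with probability at most $2^{-L}$. The probability of aborting is therefore at most $2n'2^{-L}$.

The modified run does not depend on $s_0$ or $s_{i^*}$, and it acts at no more than $n'$ leaves. It acts at one of these two secret leaves with probability at most $n'2^{-L}$. If it does not, and it is not aborted, then the two runs coincide and execution ends in *lose*. So *win* has probability at most $3n'2^{-L}\le0.06$.

Now restore the exceptional rewards. Each observation contributes at most $4(H\Delta)^2$ to the Kullback–Leibler divergence of the transcripts. By Pinsker's inequality, the probability of *win* changes by at most $\sqrt{2n'}\,H\Delta\le0.2$.

Execution therefore ends in *lose* with probability at least $0.74$. This outcome costs at least
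$$\gamma^{2L+2}\ge1-\frac{2L+2}{4L}\ge0.45 .$$
The expected loss averaged over the family exceeds $0.3$, and so it does in some member. ∎
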